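# Entropy Rates Are the Only Lag-Free Scores for Coupled Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scores for learning the coupling graph of a network of dynamical systems are computed from discretised delay vectors, whose labels and lags are chosen by the observer. We ask which scores are independent of these choices. We require only that a score can be estimated consistently and is unchanged by two moves: renaming the symbols of one subsystem, and delaying one of its channels by a step. For systems coupled along a directed acyclic graph, without confounding and with observations that reconstruct the state, we prove that such scores are exactly the continuous functions of the joint entropy rates. For a single system this strengthens the theorem of Ornstein and Weiss, which assumes invariance under measurable isomorphisms. For networks it determines what such scores reveal about the graph, and we give a penalty-free criterion that attains this limit.

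## 1 Introduction

A synchronous graph dynamical system (GDS) is a collection of hidden subsystems that update together, each driven by its parents in a graph and each observed through a filter. Cliff, Prokopenko and Fitch [1] studied how to learn the graph when it is a directed acyclic graph (DAG). They replace hidden states by discretised delay vectors and score a candidate graph by a penalised sum of collective transfer entropies.

The embedding theorems behind this approach do not single out any lags, since delay vectors with different lags generically describe the same state [4, 5]. Transfer entropy does depend on the lags. It is therefore natural to ask which scores depend only on what has been reconstructed, and how much of the graph they reveal.

We call a score *lag-free* if it can be estimated consistently and is unchanged when the symbols of a subsystem are renamed or one of its channels is delayed. We assume no continuity, no robustness to noise and no functional form.

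The main result (Theorem 2) is that, on unconfounded GDSs with reconstructing observations, the lag-free scores are exactly the continuous functions of the joint entropy rates. These rates encode the descendant sets of the entropy-producing subsystems. If every subsystem is chaotic, a lag-free criterion recovers the transitive closure of the graph. If a response adds no entropy to its driver, no lag-free score can tell which of the two is the driver. Finally, we show that the classification fails for arbitrary pairs of processes, so the structure of the model is essential.

## 2 Related Work

Transfer entropy [3] was connected to structure learning for GDSs in [1, 2]. Its dependence on lags is well known and has been used to estimate interaction delays [6]. Barnett and Seth [7] studied the invariance of Granger causality under linear filtering.

A second family of methods tests whether one subsystem can be reconstructed from another [8]. Cummins, Gedeon and Spendlove [9] showed that these methods yield at best the transitive closure of the graph. Benkő et al. [10] compare individual and joint dimensions, and our criterion is an entropy analogue of that idea. These works analyse particular methods, whereas we classify all scores with a given invariance.

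The closest earlier result is due to Ornstein and Weiss [11]: a consistently estimable isomorphism invariant of aperiodic ergodic processes is a continuous function of entropy. Gutman and Hochman [12] extended it to much smaller classes of processes. Both papers treat one process and allow codes of unbounded window. Theorem 2 needs only two elementary moves, and to our knowledge it is new even for one process.

Networks add a further difficulty, because each subsystem must be recoded without seeing the others. Entropies do not classify even memoryless pairs under such recodings [13, 14, 15]. Our counterexample is built on Wyner's common information [14].

Several tools are borrowed. Lemma 1 combines the three-register computation of Ben-Or and Cleve [16] with Bennett's reversible erasure [17]. Salo [18] used related commutator arguments for groups generated by partial shifts and symbol permutations. Category arguments in isomorphism theory go back to Burton and Rothstein [19], and Lemma 5 is a form of random binning [20].

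## 3 Background

Let $\mathcal V=\{1,\dots,M\}$. A *process* $Y=(Y^1,\dots,Y^M)$ is stationary, indexed by $\mathbb Z$ and finite-valued, and is identified with its law. We write $Y^S=(Y^i)_{i\in S}$ and $Y_{1:n}=(Y_1,\dots,Y_n)$. Convergence of processes means convergence of all finite-dimensional distributions. Logarithms have base 2. For the standard facts below, see [21, 22].

### 3.1 Factors and codes

A *factor* of a random sequence is its image under a measurable map that commutes with the shift. The map is a *sliding-block code* if each output symbol depends on a bounded window. Every finite-valued factor can be approximated by a sliding-block code with arbitrarily small error probability per symbol.

We call $Y$ and $Z$ *isomorphic* if they can be realised together so that, for every $i$, each of $Y^i$ and $Z^i$ is a factor of the other. We call $Y$ *aperiodic* if every $Y^i$ is almost surely not a periodic sequence.

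We use the following consequence of Rokhlin's lemma.

**(R)** An aperiodic ergodic sequence has factors that converge in law to any prescribed stationary finite-valued sequence $U$.

To see this, take a tower of height $m$ that covers all but $1/m$ of the space. Split its base according to the law of $U_{1:m}$, and write the words up the columns.

### 3.2 Information-theoretic measures

The entropy rate is $h(\xi)=\lim H(\xi_{1:n})/n$. The conditional rate is
$$h(\xi\mid\eta)=h(\xi,\eta)-h(\eta)=\lim H(\xi_{1:n}\mid\eta)/n .$$
Entropy rates have estimators that are consistent for every ergodic process, such as the Lempel–Ziv estimator. We need two further facts.

**(SM)** (Shannon–McMillan.) If $(\xi,\eta)$ is ergodic, then $-\frac1n\log p(\xi_{1:n}\mid\eta_{1:n})$ and $-\frac1n\log p(\xi_{1:n}\mid\eta)$ both converge in $L^1$ to $h(\xi\mid\eta)$.

**(T)** If $H(X\mid W)\le\varepsilon^2n$, there is a *tag* of $\lceil\varepsilon n\rceil$ bits, computed from $(X,W)$, which together with $W$ determines $X$ except with probability at most $\varepsilon$.

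For (T), list the values of $X$ by decreasing conditional probability. The rank $r$ of the true value is at most $1/p(X\mid W)$. Hence $\mathbb E\log r\le\varepsilon^2n$, and Markov's inequality applies.

## 4 Representing synchronous GDSs as layered processes

Let $G$ be a DAG on $\mathcal V$. Write $\Pi(i)$ for the parents of $i$, and $\mathrm{An}(i)$ and $\mathrm{De}(i)$ for its ancestors and descendants, both including $i$. The hidden states form a stationary ergodic solution of
$$X^i_{n+1}=f^i\big(X^i_n,\langle X^j_n\rangle_{j\in\Pi(i)}\big).$$
The reading $Y^i_n$ is a finite-valued function of a finite window of $X^i$, such as a discretised delay vector. We make two assumptions.

- **(A1) Reconstruction.** For $j\in\mathrm{An}(i)$, the trajectory $X^j$ is a factor of $Y^i$.
- **(A2) No confounding.** Given the trajectories of its proper ancestors, $X^j$ is independent of the trajectories of its non-descendants.

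Assumption (A1) is the discrete counterpart of the embedding used in [1]. It holds when the delay vector embeds the ancestral state space and is discretised by a generating partition. Finite generating partitions exist for ergodic systems of finite entropy, by Krieger's theorem.

Assumption (A2) is automatic if any two vertices are joined by a directed path, as in a driver–response pair or a chain with shortcuts. For any DAG, it holds if each $f^i$ is invertible in its own state and the $X^i_0$ are independent.

The following definition isolates the structure we need.

**Definition 1 (Layered process).** Let $\xi^D$, for nonempty $D\subseteq\mathcal V$, be jointly ergodic finite-valued sequences, and put $\xi^{>D}=(\xi^C)_{C\supsetneq D}$. Suppose that each $\xi^D$ is independent of $(\xi^C)_{C\not\subseteq D}$ given $\xi^{>D}$. The process whose $i$th component is $(\xi^D)_{D\ni i}$ is *layered in standard form*. Any process isomorphic to it is *layered*, with *weights*
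$$w(D)=h(\xi^D\mid\xi^{>D}).$$

Apply the chain rule to the layers that meet $S$, in order of decreasing size, and then apply Möbius inversion. This gives
$$h(Y^S)=\sum_{D\cap S\ne\emptyset}w(D),\qquad w(D)=-\sum_{C\subseteq D}(-1)^{|D\setminus C|}\,h(Y^{\mathcal V\setminus C}).\tag{1}$$
The weights and the joint entropy rates therefore determine each other. The second formula, which is Yeung's $I$-measure [23] for rates, defines $w_Y$ for every process $Y$.

Under (A1) and (A2), the observations are layered. Take $\xi^{\mathrm{De}(j)}=Y^j$, and let all other layers be constant. Then Definition 1 holds because:

- $i\in\mathrm{De}(j)$ exactly when $j\in\mathrm{An}(i)$;
- $\mathrm{De}(k)\supsetneq\mathrm{De}(j)$ exactly when $k$ is a proper ancestor of $j$;
- $\mathrm{De}(k)\not\subseteq\mathrm{De}(j)$ exactly when $k$ is a non-descendant of $j$.

The only weights that can be nonzero are
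$$w(\mathrm{De}(j))=e_j:=h\big(Y^j\mid Y^{\mathrm{An}(j)\setminus\{j\}}\big).\tag{2}$$
We call $e_j$ the *entropy produced* by subsystem $j$. For $C^2$ diffeomorphisms with an ergodic invariant volume, Pesin's formula [24] identifies it with the sum of the positive conditional Lyapunov exponents of that subsystem.

## 5 Scoring synchronous GDSs without a choice of lags

We first define lag-free scores (Sec. 5.1) and show that their invariance extends to random block codes (Sec. 5.2). We then classify them (Sec. 5.3), read off the consequences for the graph (Sec. 5.4), and show that the classification fails outside the model (Sec. 5.5).

### 5.1 Lag-free scores

**Definition 2 (Lag-free score).** A real function $J$ on aperiodic ergodic processes is a *lag-free score* if it satisfies the following conditions.

- **(S1) Consistency.** There are functions $s_N$ such that $s_N(Y_{1:N})\to J(Y)$ in probability for every aperiodic ergodic $Y$.
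- **(S2) Labels.** $J$ is unchanged when an injective map is applied to the symbols of one subsystem.
- **(S3) Lags.** If $Y^i_n=(a_n,b_n)$, then $J$ is unchanged when this reading is replaced by $(a_n,b_{n-1})$.

For example, (S3) covers the change from $(y_n,y_{n-\tau})$ to $(y_n,y_{n-\tau-1})$.

The per-sample limit of the AIC or BIC score in [1] satisfies (S1) and (S2), but not (S3). If $Y^1$ consists of independent fair bits and $Y^2_n=Y^1_{n-1}$, then delaying $Y^1$ by one step reduces the transfer entropy from one bit to zero.

Fix a lag-free score $J$. Composing with $\arctan$, we may assume that $J$ and the $s_N$ are uniformly bounded. Extend $J$ to all aperiodic processes by
$$J(Y)=\lim_{N\to\infty}\mathbb E\,s_N(Y_{1:N}).\tag{3}$$
By dominated convergence, this limit exists and is the average of $J$ over the ergodic components of $Y$.

In each argument below, $\mathbb F$ is a prime field large enough to contain the alphabets of the processes being recoded. We embed $\mathbb F$ in $B=\mathbb F^4$ by $a\mapsto(a,0,0,0)$, and call the four coordinates *tracks*. More generally, we identify a symbol with the same symbol padded by zeros.

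Let $\Gamma$ be the group generated by permutations of $B$ at one vertex and delays of one track at one vertex. It acts by homeomorphisms on the space $\mathcal P$ of aperiodic processes over $B$. By (S2) and (S3), it preserves $J$. Write $K(Y)$ for the closure in $\mathcal P$ of the orbit $\Gamma Y$.

### 5.2 From lags to block codes

Lemma 1 shows that the two moves approximate any nearly invertible code, using an alphabet that does not grow with the window. Lemma 2 extracts a weak form of continuity from consistency. Lemmas 3 and 4 then supply the subsystems with a common clock and with shared randomness.

**Lemma 1.** *Let $Y$ and $Z$ take values in $\mathbb F$, with each $Z^i$ a factor of $Y^i$. Suppose there are factors $\tilde Y^i$ of $Z^i$ with $\sum_i\Pr(\tilde Y^i_0\ne Y^i_0)<\varepsilon$. Then some $\gamma\in\Gamma$ satisfies $\Pr((\gamma Y)_0\ne Z_0)<\varepsilon$.*

*Proof.* Work at one vertex, with tracks $(y,z^1,z^2,z^3)$. For a polynomial $g$ in finitely many of the variables $y_t$, let $g_n$ be its value on $y$ shifted by $n$. For $a\ne b$, let $E_{ab}(g)$ be the map that adds $g_nz^b_n$ to $z^a_n$ for every $n$.

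If $g$ is a constant or $y_0$, this map is a permutation of $B$. If $g=y_t$, it is conjugate to such a permutation by delays. Elementary matrices satisfy
$$E_{ab}(g+g')=E_{ab}(g)E_{ab}(g'),\qquad E_{ab}(gg')=[E_{ac}(g),E_{cb}(g')],$$
where $\{a,b,c\}=\{1,2,3\}$. Hence every $E_{ab}(g)$ belongs to $\Gamma$.

Now add 1 to $z^b$, apply $E_{ab}(g)$, subtract 1 from $z^b$, and apply $E_{ab}(-g)$. The net effect is to add $g_n$ to $z^a_n$. Every function of finitely many variables over $\mathbb F$ is a polynomial, and the tracks can be permuted. So $\Gamma$ can add any sliding-block code of one track to another.

Choose sliding-block codes $\beta^i$ with $\sum_i\Pr((\beta^iZ^i)_0\ne Y^i_0)<\varepsilon$, using windows that contain 0. Then choose sliding-block codes $\alpha^i$ such that $\alpha^iY^i=Z^i$ throughout the window of $\beta^i$, outside an event of arbitrarily small probability. At each vertex perform
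$$(y,0,0,0)\mapsto(y,\alpha^iy,0,0)\mapsto(y-\beta^i\alpha^iy,\ \alpha^iy,0,0),$$
and exchange the first two tracks. Outside the error events, the result at time 0 is $(Z^i_0,0,0,0)$. ∎

**Lemma 2.** *For $Y\in\mathcal P$, the restriction of $J$ to $K(Y)$ is continuous at $Y$. Hence $J(Y)=J(Z)$ whenever $Z\in K(Y)$ and $Y\in K(Z)$. In particular, isomorphic processes have the same score.*

*Proof.* The probability that $Y^i$ equals a given periodic sequence is upper semicontinuous in the law, and there are countably many periodic sequences. Thus $\mathcal P$ is a $G_\delta$ subset of a compact metric space, and $K(Y)$ is Polish.

By (3), $J$ is a pointwise limit of continuous functions. By Baire's theorem, its restriction to $K(Y)$ has a point of continuity $W$. The orbit of $Y$ is dense and $J$ is constant on it, so $J(W)=J(Y)$.

Given $\eta>0$, take an open neighbourhood $O$ of $W$ in $K(Y)$ on which $|J-J(Y)|<\eta$, and take $\gamma$ with $\gamma Y\in O$. The same bound holds on the neighbourhood $\gamma^{-1}O$ of $Y$. This proves the first claim.

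For the second, the orbit of $Z$ lies in $K(Y)$ and has $Y$ in its closure. The third follows from the second and Lemma 1. ∎

A *clock* of angle $\theta$ is the sequence
$$R_n=\mathbf 1\{\omega+n\theta\in[0,\tfrac12)\bmod1\},$$
with $\omega$ uniform. Call $\theta$ *free* for $Y$ if no $e^{2\pi\sqrt{-1}\,k\theta}$ with $k\neq0$ is an eigenvalue of the shift on $L^2(Y)$. All but countably many angles are free. A free angle is irrational, so $R$ determines $\omega$.

If $\theta$ is free for $Y$, then $Y$ and $R$ are independent in every stationary coupling. Indeed, $\mathbb E[e^{2\pi\sqrt{-1}\,k\omega}\mid Y]$ must vanish for $k\ne0$, since otherwise it would be an eigenfunction. If $Y$ is ergodic, applying this to ergodic components shows that $(Y,R)$ is ergodic.

Write $Y^+=((Y^i,R))_i$ for the process in which every subsystem sees the same clock. Independent subsystems cannot produce $Y^+$ by local recoding. Nevertheless, the score does not change.

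**Lemma 3.** *If $Y$ is aperiodic and ergodic, and $\theta$ is free for $Y$, then $J(Y^+)=J(Y)$.*

*Proof.* By (R), each $Y^i$ has factors $R^{i,m}$ that converge in law to $R$. The processes $((Y^i,R^{i,m}))_i$ are isomorphic to $Y$, so they lie in $K(Y)$. A subsequence converges to a process
$$Y^*=((Y^i,R^i))_i\in K(Y).$$
Each $R^i$ is a clock, with some phase $\omega^i$, and is independent of $Y$.

Conversely, let $E^i$ be a binary factor of $Y^i$ with $0<\Pr(E^i_0=1)<\varepsilon$. Since $(Y^i,R^i)$ is an ergodic product, the points $n\theta$ with $E^i_n=1$ are almost surely dense in the circle. Those that also have $R^i_n=1$ have closure $[-\omega^i,\frac12-\omega^i]$.

It follows that $(Y^i,E^iR^i)$ determines $R^i$. So $((Y^i,E^iR^i))_i$ is isomorphic to $Y^*$, and it tends to $Y$ as $\varepsilon\to0$. Thus $Y\in K(Y^*)$, and Lemma 2 gives $J(Y^*)=J(Y)$.

In almost every ergodic component of $Y^*$, the marginals of $Y$ and of each $R^i$ are unchanged, and the invariant functions $\omega^i-\omega^1$ are constant. Such a component is isomorphic to $Y^+$. Averaging over components gives $J(Y^*)=J(Y^+)$. ∎

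Let $P$ and $Q$ be processes. A *random block code* of length $n$ is a random tuple $\alpha=(\alpha^i)$, independent of $P$. Each $\alpha^i$ maps $n$-words in the alphabet of $P^i$ to $n$-words in that of $Q^i$. The output is $\hat Q^i=\alpha^i(P^i_{1:n})$.

A sequence of such codes, with $n\to\infty$, *imitates* $Q$ if for every $k$ the law of a uniformly placed $k$-window of $\hat Q$ tends to that of $Q_{1:k}$. Define the *loss*
$$L(P,Q)=\inf\ \limsup_n\ \frac1n\sum_iH(P^i_{1:n}\mid\hat Q^i,\alpha),$$
where the infimum is over sequences that imitate $Q$.

**Lemma 4.** *Let $Y$ be aperiodic and ergodic. Let $Z_1,Z_2,\dots$ be finite mixtures of aperiodic ergodic processes, all over one finite alphabet. If $L(Y,Z_k)=0$ for every $k$ and $L(Z_k,Y)\to0$, then $J(Z_k)\to J(Y)$.*

*Proof.* Choose $\theta$ free for all these processes and their components. By Lemma 3 and averaging, $J(Y^+)=J(Y)$ and $J(Z_k^+)=J(Z_k)$. Choose $\mathbb F$ large enough to hold any of their symbols together with two extra bits.

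*Claim.* Let $Q$ be one of these processes, and let $O$ be a neighbourhood of $Q^+$. There is $\varepsilon>0$ such that the orbit of $P^+$ meets $O$ whenever $P$ is one of these processes and $L(P,Q)<\varepsilon^2$.

Take a long code from an imitating sequence with loss below $\varepsilon^2$. Let $U$ be a stationary finite-valued sequence, independent of $P$, that cuts time into $n$-blocks with uniform phase and attaches an independent copy of $\alpha$ to each block.

On each block, subsystem $i$ outputs $\hat Q^i$. On a binary channel $T^i$ it also outputs the tag from (T), padded with zeros. Then $\Pr(T^i_0\ne0)\le2\varepsilon$, and $P^i_0$ can be decoded from $(\hat Q^i,T^i,U)$ with error probability at most $\varepsilon$. The encoders and decoders are sliding-block codes. Define them arbitrarily on words that $U$ never produces.

Now use (R) to replace $U$ by a factor of the clock with nearly the same law. The clock is independent of $P$, so any prescribed finite-dimensional distribution changes as little as we wish. We may keep the two probabilities above below $3\varepsilon$ and $2\varepsilon$, and arrange that $\hat Q\to Q$ as $n\to\infty$. Because $\theta$ is free for $Q$, it follows that $((\hat Q^i,R))_i\to Q^+$.

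Apply Lemma 1 to $P^+$ and its factor $((\hat Q^i,R,T^i))_i$. This gives $\gamma$ such that $\gamma P^+$ differs from $((\hat Q^i,R))_i$ at any given time with probability at most $5M\varepsilon$. If $\varepsilon$ is small in terms of $Q$ and $O$, and $n$ is large, then $\gamma P^+\in O$. This proves the claim.

With $(P,Q)=(Y,Z_k)$, the claim shows that the orbit of $Z_k^+$ lies in $K(Y^+)$. With $(P,Q)=(Z_k,Y)$, it shows that this orbit meets any given neighbourhood of $Y^+$ once $k$ is large. Lemma 2 now gives $J(Z_k^+)\to J(Y^+)$. ∎

**Theorem 1.** *A lag-free score takes the same value on aperiodic ergodic processes $Y$ and $Z$ if they are isomorphic, or if $L(Y,Z)=L(Z,Y)=0$. In particular, it is unchanged by time reversal.*

*Proof.* Use Lemma 2, and Lemma 4 with a constant sequence. Reversing each block imitates the reversed process without loss. ∎

### 5.3 Deriving all the scores

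It remains to construct codes between layered processes. Write $\frac12Z+\frac12Z'$ for the equal mixture of two laws, and $t_+=\max(t,0)$.

**Lemma 5.** *Let $Y,Z,Z'$ be layered in standard form, with weights $w,v,v'$. Then*
$$L\big(Y,\tfrac12Z+\tfrac12Z'\big)\le M\sum_D\Big(w(D)-\frac{v(D)+v'(D)}2\Big)_+ .$$
*The imitating sequence can be chosen to contain a code of every even length.*

*Proof.* Take independent copies of $Z$ and $Z'$, and let $\zeta^D$ be the pair formed by their $D$-layers. These pairs satisfy the conditional independence in Definition 1. Hence there are measurable maps $g_D$ such that the recursion
$$\hat\zeta^D=g_D(\hat\zeta^{>D},u_D),$$
run in order of decreasing $|D|$ with independent uniform seeds $u_D$, reproduces the joint law of the entire sequences $\zeta^D$. Let $[\zeta^D]$ be the word made of $n/2$ symbols of the first copy followed by $n/2$ symbols of the second.

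Let $x^D=\xi^D_{1:n}$ be the blocks of the layers of $Y$. Draw a table $u=(u_{D,x})$ of independent uniform seeds, one for each $D$ and each possible word $x$. Run the recursion with $u_D=u_{D,x^D}$.

Subsystem $i$ knows $x^C$ for all $C\ni i$. It can therefore compute $\hat\zeta^D$ for all $D\ni i$, and it outputs $([\hat\zeta^D])_{D\ni i}$. The seeds used are independent and uniform, whatever the input. So the joint output is a sample of $Z$ followed by a sample of $Z'$, and the codes imitate the mixture.

Given the code $\alpha$, the table $u$ is independent of the input. By the chain rule, the conditional entropy at vertex $i$ is therefore at most
$$\sum_{D\ni i}H\big(x^D\mid x^{>D},[\hat\zeta^D],u\big).$$

Fix $D$. Put $p=p(x^D\mid x^{>D})$, and let $q$ be the conditional probability of $[\zeta^D]$ given $\zeta^{>D}$, evaluated at $\hat\zeta$. The pair $(x^{>D},u)$ determines $\hat\zeta^{>D}$. The posterior probability of the true word is thus $p/(p+r)$. Here $r$ is the total probability, given $x^{>D}$, of the other words whose seeds would produce the same output.

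Given the input and the seeds actually used, each other word does so with probability $q$. Hence $r$ has conditional mean at most $q$, and Jensen's inequality gives
$$H\big(x^D\mid x^{>D},[\hat\zeta^D],u\big)\le\mathbb E\log(1+q/p)\le1+\mathbb E(\log q-\log p)_+ .$$
By (SM), applied separately to the two factors of $q$, we have $-\frac1n\log q\to\frac12(v(D)+v'(D))$ in $L^1$. Likewise $-\frac1n\log p\to w(D)$ in $L^1$. Summing over $D$ and $i$ proves the bound. ∎

**Theorem 2.** *For every lag-free score $J$ there is a continuous function $\Phi$ on $[0,\infty)^{2^M-1}$ such that*
$$J(Y)=\Phi(w_Y)$$
*for every aperiodic layered process $Y$. Every continuous $\Phi$ arises in this way. In particular, on aperiodic observations of synchronous GDSs satisfying (A1) and (A2), the lag-free scores are exactly the continuous functions of the rates $h(Y^S)$.*

*Proof.* By Theorem 1 we may work in standard form. If $Y$ and $Z$ have the same weights, Lemma 5 with $Z'=Z$ gives $L(Y,Z)=0$, and symmetrically $L(Z,Y)=0$. Hence $J(Y)=J(Z)$.

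For $w\ge0$, let $Z[w]$ have independent i.i.d. layers of entropies $w(D)$, with an independent clock of irrational angle appended to the layer $\mathcal V$. This process is aperiodic and layered, with weights $w$. One alphabet suffices for all $w$ in a bounded set. Define $\Phi(w)=J(Z[w])$.

To prove continuity, let $w_k\to w$ and put $v_k=w+|w_k-w|$, coordinate by coordinate. Lemma 5 gives $L(Z[w],Z[v_k])=0$ and $L(Z[v_k],Z[w])\to0$. By Lemma 4,
$$\Phi(v_k)\to\Phi(w).\tag{4}$$

Next let $Z_k=\frac12Z[w_k]+\frac12Z[v_k]$, using disjoint alphabets for the layer $\mathcal V$ in the two components. Since $\frac12(w_k+v_k)\ge w$, Lemma 5 gives $L(Z[w],Z_k)=0$.

In the other direction, every subsystem recognises the component from its own symbols and applies the corresponding code from Lemma 5. Forgetting the component costs at most one bit per block at each vertex, so $L(Z_k,Z[w])\to0$. By Lemma 4,
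$$\tfrac12\Phi(w_k)+\tfrac12\Phi(v_k)=J(Z_k)\to\Phi(w).$$
Together with (4), this gives $\Phi(w_k)\to\Phi(w)$.

Conversely, each rate $h(Y^S)$ is a lag-free score. By (1), so is $\Phi((w_Y)_+)$ for any continuous $\Phi$. ∎

When $M=1$, every ergodic process is layered. Theorem 2 then gives the conclusion of Ornstein and Weiss with isomorphism invariance replaced by (S2) and (S3).

### 5.4 The entropy rates and the graph

By (2) and Theorem 2, two GDSs in our class receive the same value from every lag-free score exactly when they have the same collection
$$\{(\mathrm{De}(j),e_j):e_j>0\}.$$
This information is easy to use. Insert consistent entropy estimates into (1) to obtain $\hat w$, and score a candidate DAG $H$ by the entropy it explains:
$$g(H)=\sum_{j=1}^M\hat w(\mathrm{De}_H(j)).\tag{5}$$
For each $H$, the limit of (5) is a lag-free score.

**Proposition 1.** *Assume (A1) and (A2). The limit of $g(H)$ is maximal exactly when the descendant sets of $H$ include every $\mathrm{De}_G(j)$ with $e_j>0$. If all $e_j>0$, then with probability tending to one the maximisers of $g$ are exactly the DAGs with the same transitive closure as $G$.*

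*Proof.* The $M$ descendant sets of a DAG are distinct. By (2), the limit of $g(H)$ is the sum of those $e_j$ for which $\mathrm{De}_G(j)$ is a descendant set of $H$. This gives the first claim.

The family of descendant sets determines the transitive closure, because $\mathrm{De}(i)$ is its smallest member containing $i$. Graphs with the same closure have the same value of $g$, and there are finitely many graphs. The second claim follows. ∎

**Proposition 2.** *Consider aperiodic observations satisfying (A1) and (A2), and let $J$ be a lag-free score.*

1. *For a pair $1\to2$ with $e_2=0$, we have $J(Y^1,Y^2)=J(Y^2,Y^1)$.*
2. *There are smooth systems on the chain $1\to2\to3$, with and without the edge $1\to3$, that have all $e_j>0$ and the same value of every $J$.*
3. *If $J$ takes finitely many values, for example by encoding a selected graph, then it is constant on this class.*

*Proof.* For part 1, only $w(\{1,2\})$ can be nonzero, so exchanging the subsystems preserves the weights.

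For part 2, let $A$ be a hyperbolic automorphism of the two-torus, with spectral radius $\lambda$. For $c\in\{0,1\}$, consider
$$(x^1,x^2,x^3)\mapsto(Ax^1,\ Ax^2+x^1,\ Ax^3+x^2+cx^1).$$
Haar measure is an ergodic product measure, so (A2) holds. We have $x^1_n=x^2_{n+1}-Ax^2_n$. Also $z_n=x^3_{n+1}-Ax^3_n$ satisfies
$$x^1_n=z_{n+1}-Az_n,\qquad x^2_n=z_n-cx^1_n .$$
A finite window of each subsystem therefore determines its ancestral state, and generating partitions give (A1). In both systems, $e_j=\log\lambda$ for every $j$.

For part 3, a continuous function on the orthant with finite range is constant. ∎

Part 3 is compatible with Proposition 1, because the graph selected by (5) need not converge when some $e_j$ vanish.

### 5.5 Beyond the model

**Proposition 3.** *For $M=2$, there is a lag-free score that is not a function of the joint entropy rates on the class of all aperiodic ergodic processes.*

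*Proof.* For a finite-valued pair $X=(X^1,X^2)$ and $\beta\ge0$, let
$$\Psi_\beta(X)=\sup_U\big[H(X\mid U)-\beta I(X^1;X^2\mid U)\big].$$
This is the upper concave envelope of $H-\beta I$ on a simplex. It is concave and continuous in the law of $X$, and $0\le\Psi_\beta\le H$. Moreover, for any finite-valued $T$,
$$\Psi_\beta(X,X')\le\Psi_\beta(X)+\Psi_\beta(X'),\tag{6}$$
$$\Psi_\beta(X)\le\sum_t\Pr(T=t)\,\Psi_\beta(X\mid T=t)+(1+\beta)H(T).\tag{7}$$
In (6) the pairs are concatenated vertex by vertex, and the bound follows from
$$I(X^1X'^1;X^2X'^2\mid U)\ge I(X^1;X^2\mid U)+I(X'^1;X'^2\mid U,X).$$
For (7), conditioning on $T$ changes each of $H$ and $I$ by at most $H(T)$.

Define $J_0(Y)=\inf_\beta\lim_n\Psi_\beta(Y_{1:n})/n$. By (6), the limit exists and is an infimum. Condition (S2) is clear. A delay adds and removes one symbol at the ends of a block, which changes $\Psi_\beta$ by a bounded amount. So (S3) holds.

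For (S1), put $k=\lceil\log\log N\rceil$ and $m=\lfloor N/k\rfloor$. Let $T$ be the empirical law of the first $m$ non-overlapping $k$-words, and set $s_N=\Psi_k(T)/k$. The variable $T$ has at most $2^{N^{o(1)}}$ values. Given $T$, the conditional laws of the $m$ words average to $T$. Hence (7), (6) and concavity give
$$mk\,J_0(Y)\le\Psi_k(Y_{1:mk})\le mk\,\mathbb Es_N+N^{o(1)} .$$

For an upper bound, fix $\beta$ and $l$. Cut a $k$-word into $l$-words at each of the $l$ possible offsets, and average. By (6), concavity and the ergodic theorem, $\limsup s_N\le\Psi_\beta(Y_{1:l})/l$ almost surely. Thus $\limsup s_N\le J_0(Y)$ almost surely, while $\liminf\mathbb Es_N\ge J_0(Y)$. Since $s_N$ is bounded on each alphabet, it converges to $J_0(Y)$ in probability.

Now let $Z$ concatenate, with uniform phase, independent pairs $(a,b)\in\mathbb F_2^d\times\mathbb F_2^d$ that are uniform subject to $a\cdot b=0$. As $\beta\to\infty$, compactness bounds the limit of $\Psi_\beta(a,b)$ by the largest entropy of a product law supported on $a\cdot b=0$. The two supports of such a law span orthogonal subspaces, so its entropy is at most $d$. Conditioning on the phase in (7) and applying (6) gives $J_0(Z)\le1$.

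On the other hand, $h(Z)\ge2-1/d$ and $h(Z^i)\le1$. So $w=w_Z$ is nonnegative, and $w(\{1\}),w(\{2\})\ge1-1/d$. The layered process $Z[w]$ has the same entropy rates as $Z$. Taking $U$ to be its common layer gives $J_0(Z[w])\ge2-2/d$, which exceeds 1 for $d\ge3$. ∎

## 6 Discussion and future work

We have determined the lag-free scores on unconfounded synchronous GDSs with reconstructing observations. They can detect the direction of coupling, because a chaotic response carries its driver's entropy as well as its own. They cannot detect the direction of time or an edge implied by transitivity.

The result also limits attempts to remove the lags from transfer entropy by optimising or averaging over them. Once such a construction is invariant under both moves, it either loses consistency or reduces on the model to a function of entropy rates. A score that sees more must use further structure, such as a trusted time alignment of the channels or the geometry of real-valued readings. Our theorems place no restriction on methods that do so.

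We have not classified lag-free scores on all ergodic processes, a class that includes observations too noisy to satisfy (A1). Theorem 1 still applies there, but Proposition 3 shows that further invariants appear. One simple case that our method leaves undecided is the following. Let $X$ consist of independent fair bits, and let $W$ be an independent ergodic binary sequence of entropy zero. Can a lag-free score distinguish $(X,X\oplus W)$ from $(X,X)$?
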